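# Crowdsourced Clustering: How Many Triangles Are Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact clustering of $n$ items from uniformly random triangle queries when every cluster has at least $m$ items. The number of clusters, their sizes and the number of outliers are otherwise arbitrary. Vinayak and Hassibi gave a sufficient condition that requires $m=\Omega(\sqrt n)$ and order $n^3/m^2$ queries. For a fixed noise model and all $1\ll m\ll n$, we determine the number of queries at which exact recovery becomes possible, including the leading constant. It has order $n^2\log n/m$. We then give polynomial-time algorithms. For $\sqrt n\ll m\ll n/\log n$ they reduce the earlier requirement by a factor of more than 12. For $m=O(\sqrt n)$ they need only $\varepsilon n^2\log(1+n/m^2)$ queries, for any fixed $\varepsilon>0$. A lower bound for low-degree polynomials matches these orders. As a consequence, triangles provably need a smaller budget than edges in all three noise models of Vinayak and Hassibi, at their empirical price of 1.5 edges per triangle.

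## 1 Introduction

Crowd workers who cannot name the species in a photograph can often tell whether two photographs show the same species. A dataset can therefore be labeled by buying comparisons and clustering the answers. Each answer costs money and may be wrong, so the basic question is how many to buy.

Vinayak and Hassibi [1] proposed showing three random items at a time and asking the worker to group them. They proved that a convex program recovers the clusters if the smallest one has $\Omega(\sqrt n)$ items and there are enough queries. This leaves open how many queries are necessary, and whether smaller clusters can be found efficiently. Their analysis also pays a penalty for the dependence among the three edges of a triangle.

### 1.1 Our Contribution

1. We find the sharp threshold for exact recovery from random triangle queries (Theorem 1).
2. We give polynomial-time algorithms that remove the $\sqrt n$ requirement and the penalty for dependence. They attain the sharp threshold once $m$ exceeds a constant times $n/\log n$ (Theorem 2).
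3. We show that low-degree polynomials cannot improve the order of these budgets when $m=n^\alpha$, $\alpha\ne1/2$ (Theorem 3).
4. We turn the comparison of edges and triangles into a theorem about the number of queries needed (Corollary 1).

Our algorithms differ from the program in [1]. They use the confusion matrix of the workers, which we take to be fixed and known. They use no information about the clusters other than $m$.

### 1.2 Problem Setup

The true graph $\mathcal G^*$ on $n$ items consists of disjoint cliques $\mathcal C_k$ of sizes $n_k\ge m$, together with isolated outliers. We write $u\sim v$ for its edges and $B$ for its adjacency matrix. Throughout, $m\to\infty$ and $m=o(n)$. Since $m$ is only a lower bound, clusters of linear size are allowed.

**Random Triangle Query:** We draw $T$ independent uniform triples. Each is answered independently with one of its five partitions $lll,llm,lml,mll,lmj$, where equal letters mark items placed together. The mean number of times a pair is shown is
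$$r=3T\Big/\binom n2 ,$$
which may exceed one. "With high probability" (w.h.p.) means with probability tending to one, uniformly over $\mathcal G^*$.

### 1.3 Related Works

[1] extends the analysis of edge queries in [2] to triangles, and [3] applies tensor methods to the same queries. [4] and [5] treat many clusters with outliers, in graphs and weighted hypergraphs respectively. Their conditions hold up to unspecified constants. In [5] the mean weight depends only on whether a whole hyperedge lies in one cluster, whereas most of our information comes from triples containing exactly one true edge.

[6, 7, 8, 9] give sharp thresholds for graphs, labeled graphs and hypergraphs with a bounded number of clusters, and [10] treats logarithmically many. [11], the closest precedent for Theorem 1, gives the threshold for one community of known size with independent edges. We allow polynomially many clusters of unknown sizes, and dependent edges.

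[12, 13] study weak recovery in graphs with many balanced communities. There the Kesten–Stigum bound is the low-degree threshold for fewer than $\sqrt n$ communities and can be beaten for more. Theorem 2(b) reaches the analogous bound for triangle queries, with exact recovery and arbitrary sizes. [14, 15, 16] prove low-degree bounds for planted subgraphs and subhypergraphs. Theorem 3 adapts the connected-component expansion of [15] to repeated queries that carry both pair and triple information.

We also borrow the guessing of seed items from [17], cluster-by-cluster removal from [18], the use of Grothendieck's inequality from [19], and error correction by expansion from [20]. The eigenvector transition behind Theorem 2(b) is well known for other noise matrices [21].

## 2 Models

### 2.1 Random Triangle Observation Models

Let $W(y|x)$ be the probability of answer $y$ when the true partition is $x$. We assume that the $5\times5$ matrix $W$ is fixed, has positive entries, is invertible, and is unchanged by relabeling the three items. Put
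$$P_1=W(\cdot\,|\,llm),\qquad P_0=W(\cdot\,|\,lmj).$$

This covers the three models of [1].

**One-coin model:** Here $W=(1-5\zeta/4)I+(\zeta/4)\mathbf 1\mathbf 1^T$ with $0<\zeta<1/2$.

**Triangle and Conditional Block Models (TBM, CBM):** The three edges are drawn independently, with probability $p$ inside a cluster and $q$ otherwise, where $0<q<p<1$. An outcome that is not a partition is replaced by the truth (TBM) or redrawn (CBM).

To see invertibility, rescale the rows and columns of the $8\times8$ matrix for three independent edges. It becomes the third tensor power of $\left(\begin{smallmatrix}1&1\\1&a\end{smallmatrix}\right)$ with $a=\frac{p(1-q)}{q(1-p)}>1$, which is positive definite. Up to rescaling, the CBM is a principal submatrix of it, and the TBM is that submatrix plus a nonnegative diagonal.

### 2.2 Score Matrices

Let $\phi$ be a function of the answer that is symmetric in items 1 and 2. For $u\neq v$, let $A^\phi_{uv}$ be the sum of $\phi$ over the queries containing $u$ and $v$, read with these items in the first two positions. The diagonal of $A^\phi$ is zero. We use three scores:
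$$\ell=\log\frac{P_1}{P_0},\qquad f=\frac{P_1}{P_0}-1,\qquad g\ \text{ solving }\ \sum_y g(y)W(y|x)=\mathbb 1\{x\in\{lll,llm\}\}.$$
The score $g$ exists and is symmetric because $W$ is invertible. It satisfies $\mathbb EA^g=rB$.

## 3 Value of a Query

Two divergences measure what a query contributes:
$$H_t=1-\sum_yP_1(y)^tP_0(y)^{1-t},\qquad \chi^2=\sum_y\frac{(P_1(y)-P_0(y))^2}{P_0(y)} .$$
The second governs our spectral algorithm. The first determines the threshold
$$r_*=\min_{0<t<1}\frac{\log n+(1-t)\log(n/m)}{m\,H_t}\ \asymp\ \frac{\log n}{m}.\tag{3.1}$$

For edge queries, define $H_t^{\rm e}$ and $r_*^{\rm e}$ in the same way from $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}(q)$. In the one-coin model, $p=1-\zeta$ and $q=\zeta$.

**Proposition 1.** *Let $0<t<1$. In the one-coin model and the TBM, $H_t\ge H_t^{\rm e}$. In the CBM with $q\le1/2$, $H_t\ge\frac{\sqrt5-1}2H_t^{\rm e}$.*

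*Proof.* By data processing, it suffices to keep only whether the answer joins items 1 and 2. Under $P_1$ and $P_0$, this has probabilities $1-3\zeta/4$ and $\zeta/2$ in the one-coin model. In the TBM they are $p+(1-p)q^2$ and $q^3+q(1-q)^2$. Both pairs enclose $[q,p]$, so an edge answer can be simulated by adding noise.

In the CBM, the odds of $p$ and of $q$ are both multiplied by
$$\nu=\frac{q^2+(1-q)^2}{1-q^2}\in\Big[\tfrac{\sqrt5-1}2,1\Big].$$
Let $z_p=\nu p+1-p\le1$, define $z_q$ likewise, and let $h(a,b)=ta+(1-t)b-a^tb^{1-t}\ge0$. Then
$$H_t\ge\nu\, h\Big(\frac p{z_p},\frac q{z_q}\Big)+h\Big(\frac{1-p}{z_p},\frac{1-q}{z_q}\Big)\ge\nu\Big[h\Big(\frac1{z_p},\frac1{z_q}\Big)+\frac{H_t^{\rm e}}{z_p^tz_q^{1-t}}\Big]\ge\nu H_t^{\rm e}.\qquad\blacksquare$$

## 4 Guaranteed Recovery of the True Adjacency Matrix

Let $p_T$ and $q_T$ be the probabilities that a shown pair is joined, inside and between clusters respectively. For $r\le 1$, the sufficient condition of [1, Theorem 1] is
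$$mr(p_T-q_T)\ge6\sqrt n\sqrt{\tfrac{rq_T}3\big(1-\tfrac{rq_T}3\big)}+6\sqrt{n_{\max}}\sqrt{\tfrac{rp_T}3\big(1-\tfrac{rp_T}3\big)+\tfrac{rq_T}3\big(1-\tfrac{rq_T}3\big)}.\tag{4.1}$$
A further lower bound on $r$ must be understood there: with two equal clusters, (4.1) allows $r=O(1/n)$, and then some items are never shown.

Our first result gives the exact requirement.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. If $r\ge(1+\varepsilon)r_*$, there is an estimator that recovers $\mathcal G^*$ w.h.p. If $r\le(1-\varepsilon)r_*$, then the worst-case success probability of every estimator tends to zero.*

This estimator uses exhaustive search. The next result is efficient.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. A randomized polynomial-time algorithm recovers $\mathcal G^*$ w.h.p. in each of the following cases.*

*(a) $m=O(\sqrt n)$ and $r\ge\varepsilon\log(1+n/m^2)$.*

*(b) $\sqrt n\ll m\ll n/\log n$ and $r\ge(1+\varepsilon)\dfrac n{\chi^2m^2}$.*

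*(c) $m=\Omega(n/\log n)$ and $r\ge\max\{(1+\varepsilon)r_*,\,C_Wn/m^2\}$, where $C_W$ depends only on $W$.*

*In (a), the exponent of the running time depends on $W$, $\varepsilon$ and the bound on $m/\sqrt n$.*

The key idea is to reduce exact recovery to finding a vector that has constant correlation with one undiscovered cluster. A single routine converts such a vector into the cluster and rejects all false candidates. Its guarantee holds simultaneously for all inputs, so every stage can reuse all the queries. In case (b), we show that the dependence within triangles affects the noise, to leading order, only in the all-ones direction. We project that direction away.

**Comparison with (4.1).** Case (a) covers clusters far smaller than $\sqrt n$, which (4.1) excludes. In case (b) with $n_{\max}=o(n)$, condition (4.1) requires
$$r\ge(12-o(1))\frac{q_T\,n}{(p_T-q_T)^2m^2}.$$
Data processing gives $\chi^2\ge\frac{(p_T-q_T)^2}{q_T(1-q_T)}-o(1)$, so the requirement falls by a factor of at least $12/(1-q_T)$ asymptotically. For the TBM with $p=0.7$ and $q=0.25$, the coefficient of $n/m^2$ falls from $5.93$ to $0.41$.

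The next result concerns the gap between Theorems 1 and 2. It takes the number of queries to be Poisson with mean $T$. The data are then the counts $Y_a$, where $a=(\Delta,y)$ ranges over triples and answers.

**Theorem 3.** *There is $c=c(W)>0$ with the following property. Let one cluster be formed by independent $\mathrm{Bernoulli}(2m/n)$ indicators $x_1,\dots,x_n$, the other items being outliers. Suppose that $rn\to\infty$, that $\eta:=rm^2/n\le c$, and that $D\le c\log^2(1/\eta)/r$. Then every polynomial $F$ of degree at most $D$ in the counts satisfies*
$$(\mathbb E[Fx_1])^2\le O\big((rn)^{-1/2}\big)\,\mathbb E[F^2]\,\mathbb E[x_1^2].$$

Take $m=n^\alpha$. If $\alpha>1/2$ and $r\le cn/m^2$, polynomials of degree $n^{\Omega(1)}$ fail. If $\alpha<1/2$ and $r=o(\log n)$, polynomials of degree $O(\log n)$ fail. Both ranges match the order in Theorem 2. The step from low-degree failure to failure of all efficient algorithms is a conjecture, which we do not use.

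Finally, let $T_*=r_*\binom n2/3$ and $E_*=r_*^{\rm e}\binom n2$.

**Corollary 1.** *Exact recovery is possible with $(1+\varepsilon)T_*$ random triangle queries and impossible with $(1-\varepsilon)E_*$ random edge queries. In the one-coin model and the TBM, $E_*\ge3T_*$. In the CBM with $q\le1/2$, $E_*\ge1.85\,T_*$.*

This follows from Theorem 1, Proposition 1 and the last paragraph of Section A.4. Both ratios exceed the relative cost of 1.5 reported in [1].

## 5 Summary

We determined the sharp number of random triangle queries needed for exact clustering with arbitrary cluster sizes and outliers. We also gave efficient algorithms that improve the guarantee of [1] and extend it below $\sqrt n$. We have not shown that the constant in Theorem 2(b) is optimal among efficient algorithms. The best efficient constant at $m\asymp n/\log n$ is also left open, and we have not treated bounded $m$ or $m=\Theta(n)$ sharply.

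# Supplementary Material

## A Proof Details

### A.1 Conventions and Tools

Extra queries can be discarded. In Theorems 1 and 2 we may therefore assume equality in the hypotheses on $r$. After a small change in the constants, we may also assume a Poisson number of queries. The counts $Y_a$ are then independent Poisson variables with rates
$$\lambda_{(\Delta,y)}=\pi W(y|x_\Delta),\qquad \pi=r/(n-2),$$
where $x_\Delta$ is the true partition of $\Delta$. In all upper bounds, $r\ge(1+\varepsilon)r_*$ for large $n$, so $rm\ge c\log n$.

The letters $c,C$ denote positive constants that may change from line to line. A small constant $\delta>0$ is chosen last. We write $o_\delta(1)$ for a quantity that can be made arbitrarily small by taking $\delta$ small and then $n$ large. For a matrix $M$, put $M(S,S')=\sum_{u\in S,v\in S'}M_{uv}$. The norm $\|M\|$ is the spectral norm.

**(F1)** We have $\log\mathbb E\exp(\sum c_aY_a)=\sum\lambda_a(e^{c_a}-1)$. Suppose the $c_a$ are bounded and their support has total rate at most $\Lambda$. Then $\sum c_aY_a$ deviates from its mean by $x$ or more with probability at most $2\exp(-c\min\{x^2/\Lambda,x\})$.

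**(F2)** [22] Let $F$ be a polynomial in the counts, let $D_aF$ be its increment when $Y_a$ increases by one, and let $\Psi(\lambda)=\mathbb E_\lambda F$. Then
$$\mathbb E[(Y_a-\lambda_a)F]=\lambda_a\mathbb ED_aF,\qquad\operatorname{Var}F\le\sum_a\lambda_a\mathbb E(D_aF)^2,$$
$$\mathbb EF^2=\sum_{k\ge0}\frac1{k!}\sum_{a_1,\dots,a_k}\lambda_{a_1}\cdots\lambda_{a_k}(\partial_{a_1}\cdots\partial_{a_k}\Psi)^2.$$

**(F3)** [23, Theorem 1.1] with [24, Theorem 1.2 and (1.10)]. Let $M=\sum(Y_a-\lambda_a)M_a$, with fixed symmetric $n\times n$ matrices satisfying $\|M_a\|\le R$. Put
$$\sigma^2=\|\mathbb EM^2\|,\qquad v^2=\sup_{\|H\|_F\le1}\operatorname{Var}\langle M,H\rangle,\qquad b=2\sigma+C\sqrt{\sigma v}\log^{3/4}n.$$
Then
$$\Pr\Big(\|M\|>b+C\sqrt{(Rb+v^2)x}+Rx\Big)\le2ne^{-x}.$$
The cited comparison is for bounded independent summands. The Poisson case is its binomial limit.

**(F4)** [25, Corollary 3.12 and Remark 3.13] Let $M$ be symmetric, with independent centered entries bounded by $R$. If the variances in each row sum to at most $\sigma^2$, then $\Pr(\|M\|>C\sigma+x)\le ne^{-x^2/(CR^2)}$.

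### A.2 From Approximate Clusters to Exact Ones

Put $\tau=\log(n/m)/(mr_*)$ and
$$Z^g=A^g-\tfrac r2(\mathbf 1\mathbf 1^T-I),\qquad Z^\ell=A^\ell-r\tau(\mathbf 1\mathbf 1^T-I),\qquad\Phi_\phi(S)=\{v:Z^\phi(v,S)>0\}.$$
We use two settings.

- **Large:** $\phi=g$ and $m_0=\delta n$.
- **Small:** $\phi=\ell$, $m_0=m$, and every cluster has fewer than $\delta n$ items.

**Lemma A.1.** *There is $\xi\in(0,1)$, independent of $\delta$, such that the following holds w.h.p. in either setting. For every cluster $\mathcal C$ of size at least $m_0/2$ and every set $S$ with $|S\triangle\mathcal C|\le\xi|\mathcal C|$,*
$$|\Phi_\phi(S)\triangle\mathcal C|\le\tfrac12|S\triangle\mathcal C|.$$

*Proof.* Write $s=|\mathcal C|$ and $Z=Z^\phi$.

*Step 1: margins.* We show that for some constant $\gamma>0$, w.h.p., every such cluster satisfies
$$Z(v,\mathcal C)\ge\gamma rs\ \ (v\in\mathcal C),\qquad Z(v,\mathcal C)\le-\gamma rs\ \ (v\notin\mathcal C).$$
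In the large setting the means are $r(s-1)/2$ and $-rs/2$, and $rs\gg\log n$, so (F1) suffices.

In the small setting, let $t$ attain (3.1) and put $\omega=\log n/(mr_*)\ge c$. Then $H_t=\omega+(1-t)\tau$ and $\tau\le\omega\le1$. Consider the triples $\{v,u,w\}$ with $u\in\mathcal C$, $w\notin\mathcal C$ and $w\not\sim v$. They have total rate $(1+o_\delta(1))rs$. Their answers have law $P_1$ if $v\in\mathcal C$ and $P_0$ otherwise. The other triples entering $Z(v,\mathcal C)$ have total rate $O(\delta rs)$. By (F1),
$$\log\mathbb Ee^{-(1-t)Z(v,\mathcal C)}=-rs(\omega+o_\delta(1))\quad(v\in\mathcal C),$$
$$\log\mathbb Ee^{tZ(v,\mathcal C)}=-rs(\omega+\tau+o_\delta(1))\quad(v\notin\mathcal C).$$
For small $\gamma$ and $\delta$, Markov's inequality bounds the two failure probabilities by $n^{-1-\varepsilon/2}$ and $n^{-1-\varepsilon/2}m/n$. There are at most $n$ pairs $(v,\mathcal C)$ of the first kind and $n^2/m$ of the second.

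*Step 2: small sets meet few queries.* Fix $\eta>0$. For $s\ge m$ and $1\le|E|\le2\xi s$, the number of queries with at least two items in $E$ is Poisson with mean at most $\xi rs|E|$. For small $\xi$, it exceeds $\eta rs|E|$ with probability at most $(e\xi/\eta)^{\eta rs|E|}\le n^{-3|E|}$. So w.h.p. this happens for no pair $(s,E)$.

*Step 3.* Let $S_0=S\triangle\mathcal C$ and take $\xi\le\gamma/2$. If $S_0$ is empty, Step 1 gives the claim. Otherwise, each $v\in\Phi_\phi(S)\triangle\mathcal C$ has $|Z(v,S)-Z(v,\mathcal C)|\ge\gamma rs$. The constant term of $Z$ accounts for at most $r|S_0|\le\gamma rs/2$ of this. Hence at least $\gamma rs/(4\|\phi\|_\infty)$ queries contain $v$ and another item of $S_0$.

If there are more than $|S_0|/2$ such items $v$, adjoin $\lceil|S_0|/2\rceil$ of them to $S_0$ to form $E$. Then $|E|\le2|S_0|$, and at least $\gamma rs|E|/(48\|\phi\|_\infty)$ queries have two items in $E$. This contradicts Step 2 for small $\eta$. ∎

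To *clean* a set means to apply $\Phi_\phi$ to it $\lceil\log_2n\rceil+1$ times. Any $S$ as in Lemma A.1 is cleaned to $\mathcal C$.

**The routine Extract$(S)$.**

1. Maximize $\langle Z^g,M\rangle$, up to additive error 1, over $S\times S$ matrices $M\succeq0$ with entries in $[0,1]$.
2. For each $u\in S$, let $S_u=\{v:M_{uv}>1/2\}$ and clean $\Phi_g(S_u)$ to obtain $S'$.
3. Output each $S'$ that satisfies
$$|S'|\ge m_0,\quad\Phi_\phi(S')=S',\quad A^g(S',S')\ge(1-\tfrac\xi8)r|S'|^2,\quad|\Phi_g(S')\setminus S'|\le\tfrac\xi8|S'|.$$

**Lemma A.2.** *In either setting, suppose $rm_0\gg\log(en/m_0)$, and fix $L\ge1$. W.h.p., simultaneously for all $S$, Extract$(S)$ outputs only true clusters. It outputs every cluster $\mathcal C$ with*
$$|\mathcal C|\ge m_0,\qquad|S|\le L|\mathcal C|,\qquad|S\cap\mathcal C|\ge|\mathcal C|/L.$$

*Proof.* Let $R=A^g-rB$. For $s\ge m_0$ there are $\exp(O(s\log(en/m_0)))=\exp(o(rs^2))$ sets of size at most $Ls$. By (F1) and a union bound, w.h.p.,
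$$|R(S_1,S_2)|=o(rs^2)\quad\text{for all }s\ge m_0\text{ and }|S_1|,|S_2|\le Ls.\tag{A.1}$$
Consequently, for each fixed $\eta>0$ and each such $S_2$,
$$|R(v,S_2)|\le\eta rs\quad\text{for all but }o(s)\text{ items }v.\tag{A.2}$$
Indeed, apply (A.1) to a set $S_1$ of up to $s$ violators of the same sign.

*Every output is a cluster.* Let $S'$ pass step 3 and put $s=|S'|$. By (A.1), $B(S',S')\ge(1-\xi/4)s^2$. So some cluster has $|\mathcal C\cap S'|\ge(1-\xi/4)s$. Each $v\in\mathcal C\setminus S'$ has $(\mathbb EZ^g)(v,S')\ge rs/4$. By (A.2) and the last test, $|\mathcal C\setminus S'|\le\xi s/4$. Thus $|S'\triangle\mathcal C|\le\xi|\mathcal C|$ and $|\mathcal C|\ge m_0/2$. Since $S'$ is a fixed point, Lemma A.1 gives $S'=\mathcal C$.

*The stated clusters are output.* Put $s=|\mathcal C|$. The restriction $M^*$ of $B+I$ to $S$ is feasible, so
$$\frac r2\sum_{u\ne v}|M_{uv}-M^*_{uv}|=\langle\mathbb EZ^g,M^*-M\rangle\le\langle R,M-M^*\rangle+1=o(rs^2).$$
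The last step uses (A.1) and Grothendieck's inequality, which gives $|\langle R,M\rangle|\le8\max_{S_1,S_2\subseteq S}|R(S_1,S_2)|$ for every feasible $M$.

Hence some $u\in S\cap\mathcal C$ has $|S_u\triangle(S\cap\mathcal C)|=o(s)$. Then $(\mathbb EZ^g)(v,S_u)$ is at least $rs/(3L)$ for $v\in\mathcal C$ and at most $-rs/(3L)$ otherwise. By (A.2), $|\Phi_g(S_u)\triangle\mathcal C|=o(s)$, so cleaning yields $\mathcal C$. It passes step 3 by Lemma A.1, (A.1) and (A.2). ∎

**Removing the large clusters.** In the large setting, Extract$([n])$ returns exactly the clusters of size at least $\delta n$, by Lemma A.2 with $L=1/\delta$. For every query with two or more items in one such cluster, replace the answer by a fresh draw from $P_0$. W.h.p. the result coincides with a sample from the model in which those clusters have become outliers. *In the remaining upper bounds we may therefore work in the small setting.*

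### A.3 Proof of Theorem 1: Sufficiency

Let $\kappa=\sum_yP_1(y)\ell(y)$. Jensen's inequality gives $H_t\le(1-t)\kappa$, so (3.1) yields
$$mr_*\kappa\ge2\log(n/m).\tag{A.3}$$
Fix a small $\beta>0$. Call $S$ *dense* if $m\le|S|\le\delta n$ and $A^\ell(S,S)\ge(1-\beta)r\kappa|S|^2$. The estimator takes a largest dense set of unassigned items, cleans it, and declares the result a cluster. It repeats this until no dense set is left.

We show that w.h.p.:

- every cluster is dense;
- every dense $S$ that meets no cluster larger than $|S|$ has $|S\triangle\mathcal C|\le\xi|\mathcal C|$ for some cluster $\mathcal C$.

By the first claim, the chosen set is at least as large as every remaining cluster. The second claim and Lemma A.1 then show that each round finds a new true cluster, and that the process stops exactly when none remains.

For $s\ge m$, the clusters of size at most $s$ have at most $n2^s=\exp(o(rs^2))$ subsets in total. By (F1), w.h.p. all these subsets $S_0$ satisfy
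$$A^\ell(S_0,S_0)=r\kappa|S_0|^2+o_\delta(1)rs^2.\tag{A.4}$$
This proves the first claim.

Now fix a set $S$ of size $s\in[m,\delta n]$ that meets no larger cluster. Call a piece $S\cap\mathcal C_k$ *heavy* if it has at least $\beta s$ items. Put
$$z=1-s^{-2}\sum_{\rm heavy}|S\cap\mathcal C_k|^2.$$
The number $j$ of items of $S$ outside heavy pieces is at most $zs$. If $z\le\xi/4$, some piece has at least $(1-z)s$ items. Its cluster has at most $s$ items, so the second claim holds for $S$.

Suppose $z>\xi/4$. Let $\Lambda$ be the sum of $A^\ell_{uv}$ over the unordered pairs of $S$ that do not lie in a common heavy piece. If $S$ is dense and (A.4) holds, then
$$\Lambda\ge(z-\beta-o_\delta(1))r\kappa s^2/2.$$
A triple of type $lmj$ with exactly two items in $S$ contributes zero to $\log\mathbb Ee^\Lambda$, because $\sum_yP_0e^\ell=1$. Every other contributing triple lies in $S$, or has its third item in the cluster of one of the other two, or contains a pair from a piece that is not heavy. These triples have total rate $O(\pi s^3+\beta rs^2)$. So Markov's inequality and (A.3) bound the probability of the last display by
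$$\exp\Big(-\big(\tfrac{z\kappa}2-O(\beta)-o_\delta(1)\big)rs^2\Big)\le(n/m)^{-j}e^{-crs^2},$$
when $\beta$ and then $\delta$ are small in terms of $\varepsilon\xi\kappa$.

For given $s$ and $j$, the heavy pieces can be chosen in at most $(n2^s+1)^{1/\beta}=\exp(o(rs^2))$ ways. The other items can be chosen in at most $\binom nj\le(n/m)^je^s$ ways. Since $rs^2\gg s+\log n$, a union bound over $S$, $s$ and $j$ completes the proof. ∎

### A.4 Proof of Theorem 1: Necessity

Let $r=(1-\varepsilon)r_*$. Fix $K=\lfloor n/(2m)\rfloor$ disjoint *cores* of size $m$, and a further set $\mathcal T$ of $\lfloor n/\log^2n\rfloor$ *test items*. All other items are outliers. Independently, each test item is an outlier with probability $1/2$ and joins each core with probability $1/(2K)$.

Let $v$ be a test item that joined a core. Turning $v$ into an outlier multiplies the posterior probability by $Ke^{-\Lambda_v}$. Here $\Lambda_v$ is the log-likelihood ratio of the queries containing $v$ and another member of its cluster.

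Call a query *private* to $v$ if $v$ is its only test item. Let $\mathcal E_v$ be the event that:

- no private query of $v$ contains two items of its core; and
- the sum of $\ell$ over those containing exactly one is at most $\log K$.

Given the clustering, these events are independent and have a common probability. The first kind of query has total rate at most $\pi m^2=o(\log n)$. The second has total rate $(1-o(1))rm$ and answers with law $P_1$.

Apply Cramér's theorem to this compound Poisson sum, along subsequences on which $\log K/(rm)$ converges. The rate function is continuous because $\ell$ takes both signs. We obtain
$$-\log\Pr(\mathcal E_v)\le\sup_{t\le1}\big[rmH_t-(1-t)\log K\big]+o(\log n)\le(1-\varepsilon+o(1))\log n.$$
The last step uses (3.1), and $H_t\le0$ for $t\le0$. So the number of joined items for which $\mathcal E_v$ holds tends to infinity in probability.

Given which test items joined, the set of these items is independent of the cores they chose and of the non-private queries. For each such $v$, the expected number of non-private queries entering $\Lambda_v$ is at most
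$$r|\mathcal T|/K+\pi m|\mathcal T|=O(1/\log n).$$
By Markov's inequality, w.h.p. at least half of these items have no such query, and so satisfy $\Lambda_v\le\log K$.

A diverging number of clusterings thus have posterior probability at least that of the truth. Hence the posterior probability $\varrho$ of the truth tends to zero in probability. For every $\eta>0$, any estimator succeeds with probability at most $\eta+\Pr(\varrho>\eta)$. This proves the theorem. ∎

For edge queries use the same construction. The private queries pairing $v$ with its core have rate $rm$, none contains two core items, and the relevant non-private queries have expected number at most $r|\mathcal T|/K$. The same argument gives impossibility below $(1-\varepsilon)r_*^{\rm e}$.

### A.5 Proof of Theorem 2(a)

In all cases of Theorem 2 we have $rm\gg\log(en/m)$, so Lemma A.2 applies. To *try* a unit vector $x$ means to run Extract on every upper level set of $x$ and of $-x$.

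Trying $x$ finds every cluster $\mathcal C$, of size $s$ say, with $|\langle x,\mathbf 1_{\mathcal C}\rangle|\ge c\sqrt s$. Indeed, for the right sign, the set $S=\{v:x_v\ge c/(2\sqrt s)\}$ has $|S|\le4s/c^2$. Also $\sum_{v\in S\cap\mathcal C}x_v\ge c\sqrt s/2$, so $|S\cap\mathcal C|\ge c^2s/4$.

The algorithms run in rounds, and stop when a round finds no new cluster. It suffices to show that each round finds one whenever one remains.

For case (a), assign each query to one of its three pairs at random, and add $3g$ to that entry of a symmetric matrix $A'$. By Poisson thinning, $A'$ has independent entries, and $\mathbb EA'=rB$. For each set $\Gamma$ of a constant size $h$, form
$$U=\{v\notin\Gamma:A'(v,\Gamma)\ge hr/2\}.$$
In each round, run Extract$(U)$. Also try the top eigenvector of $A'$ restricted to the unassigned items of $U$.

For the analysis, fix one $\Gamma\subset\mathcal C$ for each cluster $\mathcal C$. The items outside $\Gamma$ fall in $U\triangle\mathcal C$ independently, each with probability at most $2e^{-chr}$. Since $n/m^2$ is bounded below, for any fixed $\eta\in(0,0.01)$ we can choose $h$ to make this at most $\eta(1+n/m^2)^{-6}$.

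If $m\le n^{1/4}$, this probability is at most $n^{-3}$. Then w.h.p. $U=\mathcal C\setminus\Gamma$ for every cluster, and Extract$(U)$ finds $\mathcal C$.

If $m>n^{1/4}$, Chernoff's bound shows that w.h.p., for all distinct clusters $\mathcal C,\mathcal C'$,
$$|U\cap\mathcal C|\ge0.9|\mathcal C|,\qquad|U\cap\mathcal C'|\le0.1|\mathcal C'|,\qquad|U\setminus\mathcal C|\le2\eta m^2.$$
The set $U$ depends only on entries that meet $\Gamma$. Conditionally on $U$, (F3) therefore gives, with probability $1-O(n^{-2})$,
$$\|(A'-rB)_{U\times U}\|\le C\sqrt{r(|\mathcal C|+2\eta m^2)}+O(\log^2n)\le0.05\,r|\mathcal C|.$$
Here we used $c\le r=O(\log n)$ and took $\eta$ small.

Let $\mathcal C$ be a largest remaining cluster. On the unassigned items of $U$, the matrix $A'+rI$ differs from $r\mathbf 1_{U\cap\mathcal C}\mathbf 1_{U\cap\mathcal C}^T$ by at most $0.15\,r|\mathcal C|$ in norm. Its top eigenvector therefore satisfies $\langle x,\mathbf 1_{\mathcal C}\rangle^2\ge0.6|\mathcal C|$, and the round finds $\mathcal C$. ∎

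### A.6 Proof of Theorem 2(b) and (c)

Put $d=rn$ and
$$Q=I-\mathbf 1\mathbf 1^T/n,\qquad N=Q(A^f-\mathbb EA^f)Q/\sqrt{\chi^2d},$$
with the convention $N^0=Q$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the cluster indicators. Let $c_j$ be the moments of the semicircle law on $[-2,2]$.

**Lemma A.3.** *In case (b), w.h.p., $\|N\|\le2+o_\delta(1)$ and $\|\Pi(N^j-c_jQ)\Pi\|=o_\delta(1)$ for each fixed $j$. In case (c), w.h.p., $\|N\|\le C_0$ with $C_0$ depending only on $W$.*

*Proof.* For (c) we use the splitting device of [1]. Distribute the three pairs of each query at random among three matrices, each of which then has independent entries. Since $r=O(\log^2n/n)$, w.h.p. no pair is shown three times. Setting entries with three or more terms to zero changes each mean by $O(r^3)$. Now apply (F4), using $d\gg\log n$.

For (b), write $N=\sum_a(Y_a-\lambda_a)QG_aQ$. Here $G_{(\Delta,y)}$ is supported on $\Delta\times\Delta$, has zero diagonal, and has entries $O(d^{-1/2})$.

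*Step 1: covariance.* Let $\mathcal S(M)=\sum_a\lambda_aG_aMG_a$. We claim that for every symmetric $M$ with $\|M\|\le1$,
$$\big\|Q\mathcal S(M)Q-\tfrac{\operatorname{tr}M}nQ\big\|=o_\delta(1).\tag{A.5}$$
Each triple carries a factor $\pi/d=O(n^{-2})$, and $\sum_w|M_{uw}|\le\sqrt n$. So the off-diagonal part of $M$ contributes $O(n^{-1/2})$ to each diagonal entry of $\mathcal S(M)$, and $O(|M_{uv}|/n+n^{-3/2})$ to each other entry $(u,v)$. Its contribution has absolute row sums $O(n^{-1/2})$.

Now consider the diagonal part of $M$. A pair $u\not\sim v$ lies in only $O(\delta n)$ triples of type other than $lmj$, and $\sum_yP_0f^2=\chi^2$. So the contribution to each diagonal entry is $\operatorname{tr}M/n+O(\delta)$. The contribution to an off-diagonal entry is a number independent of $(u,v)$, plus an error. This error is $O(\delta/n)$ if $u\not\sim v$ and $O(1/n)$ if $u\sim v$.

The projection $Q$ removes the constant matrix. The errors have absolute row sums $O(\delta+n^{-1/2})$, which proves (A.5).

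*Step 2: norm.* In (F3), (A.5) gives $\sigma^2=\|Q\mathcal S(Q)Q\|=1+o_\delta(1)$. Each pair is shown at rate $r$, so $v^2=O(r/d)=O(1/n)$. Finally $R=O(d^{-1/2})=o(1/\log n)$, because $d\asymp n^2/m^2\gg\log^2n$. This gives the norm bound, and also $\mathbb E\|N\|^k=O(1)$ for each fixed $k$. In Steps 3 and 4, $O(\cdot)$ absorbs fixed powers of $1+\|N\|$ before expectations are taken.

*Step 3: means.* Write $\hat G_a=QG_aQ$. By (F2),
$$\mathbb EN^{j+1}=\sum_a\lambda_a\hat G_a\,\mathbb E\big[(N+\hat G_a)^j-N^j\big].$$
In a term with at least three factors $G_a$, the product from the first to the last of them is supported on $\Delta\times\Delta$ and has entries $O(d^{-3/2})$. Each item is shown at rate $O(d)$, so these terms sum to norm $O(d^{-1/2})$. The remaining terms give
$$\sum_{i=0}^{j-1}\mathbb E\big[Q\mathcal S(N^i)QN^{j-1-i}\big].$$
One query changes $\operatorname{tr}N^i/n$ by $O(d^{-1/2}/n)$, and the total rate is $O(nd)$. So (F2) gives $\operatorname{Var}(\operatorname{tr}N^i/n)=O(1/n)$. The semicircle moments satisfy $c_{j+1}=\sum_{i<j}c_ic_{j-1-i}$. Induction with (A.5) now yields $\|\mathbb EN^j-c_jQ\|=o_\delta(1)$.

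*Step 4: fluctuations.* Let $K'=\operatorname{tr}\Pi\le n/m+1$. The increment $D_a(\Pi N^j\Pi)$ is a sum of boundedly many terms $(N^i\Pi)^TF_a(N^{i'}\Pi)$. Each $F_a$ is supported on $\Delta\times\Delta$, with off-diagonal entries $O(d^{-1/2})$ and diagonal entries $O(1/d)$.

Let $\rho_u$ and $\rho'_u$ be the squared row norms of $N^i\Pi$ and $N^{i'}\Pi$. They are $O(1)$, and each family sums to $O(K')$. The squared Frobenius norm of the term is at most $9\sum_{u,v\in\Delta}(F_a)_{uv}^2\rho_u\rho'_v$. By (F2),
$$\mathbb E\|\Pi(N^j-\mathbb EN^j)\Pi\|_F^2=O\Big(\frac{K'^2}n+\frac{K'}d\Big)=O\Big(\frac n{m^2}+\frac1{rm}\Big)\to0.\qquad\blacksquare$$

**The algorithm.** The mean of $f$ is $0$ under $lmj$ and $\chi^2$ under $llm$. Let $f_2$ be its mean under $lml$ or $mll$, and $f_3$ its mean under $lll$. Put $\psi_u=\pi f_2(n_k-1)$ for $u\in\mathcal C_k$, and $\psi_u=0$ for outliers. Up to a diagonal matrix of norm $O(r)$,
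$$\mathbb EA^f=\psi\mathbf 1^T+\mathbf 1\psi^T+\sum_kw_k\mathbf 1_{\mathcal C_k}\mathbf 1_{\mathcal C_k}^T,$$
where
$$w_k=\pi\big[(n-n_k)\chi^2+(n_k-2)f_3-2(n_k-1)f_2\big]=(1+O(\delta))r\chi^2.$$

In each round, subtract $w_k\mathbf 1_{\mathcal C_k}\mathbf 1_{\mathcal C_k}^T$ from $A^f$ for every cluster already found. Multiply by $Q$ on both sides and divide by $\sqrt{\chi^2d}$. With $u_k=\mathbf 1_{\mathcal C_k}/\sqrt{n_k}$, the result is
$$X=N'+\sum_{k\text{ remaining}}\theta_kQu_ku_k^TQ,\qquad\theta_k=(1+O(\delta))\,n_k\sqrt{r\chi^2/n}.$$
Here $N'$ is the same in every round and $\|N'-N\|=o(1)$. In case (b), $\theta_k\ge1+\varepsilon/3$. In case (c), every $\theta_k$ is as large as we wish, by the choice of $C_W$.

For each $i$, the algorithm forms the projection onto the top $i$ eigenvectors of $X$ and tries its normalized nonzero columns.

**Analysis.** Let $K_0\ge1$ clusters remain, and let $P$ be the projection for $i=K_0$. We claim that
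$$\|Pu_k\|\ge c\quad\text{for every remaining }k.\tag{A.6}$$
This finishes the proof. Since $\operatorname{tr}P=K_0$, some remaining cluster has $\sum_{v\in\mathcal C_k}P_{vv}\le1$. For this cluster,
$$\sum_{v\in\mathcal C_k}\|Pe_v\|\le\sqrt{n_k},\qquad\sum_{v\in\mathcal C_k}\langle Pe_v,u_k\rangle\ge c^2\sqrt{n_k}.$$
So some normalized column has inner product at least $c^2$ with $u_k$, and trying it finds $\mathcal C_k$.

To prove (A.6), write $u=u_k$, $\bar u=Qu$, $\theta=\theta_k$ and $\mu=\theta+1/\theta$. Note that $\|u-\bar u\|^2\le\delta$. Split $X=X_1+X_2$, where $X_1=N'+\theta\bar u\bar u^T$ and $X_2\succeq0$. For a small constant $\eta$, we construct a vector $x$ with
$$\Pi x=u,\qquad\|x\|\le C,\qquad\|(X_1-\mu)x\|\le\eta\theta.\tag{A.7}$$

In case (c), $x=u$ works once $C_W$ is large. In case (b), let $p_j$ be the orthonormal polynomials of the semicircle law, so that $p_{-1}=0$, $p_0=1$ and $zp_j=p_{j+1}+p_{j-1}$. Put $x_0=\sum_{j=0}^J\theta^{-j}p_j(N)\bar u$. The recurrence gives
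$$(N-\mu)x_0=-\theta\bar u+\theta^{-J}p_{J+1}(N)\bar u-\theta^{-J-1}p_J(N)\bar u.$$
By Lemma A.3, $\|p_j(N)\bar u\|=1+o_\delta(1)$, and $\|\Pi p_j(N)\bar u\|=o_\delta(1)$ for $j\ge1$. Hence $\|x_0\|\le C$ independently of $J$, and $\|\Pi x_0-u\|=o_\delta(1)$. So $x=u+(I-\Pi)x_0$ satisfies (A.7) if $J$ is large and then $\delta$ is small. These bounds are uniform over clusters and rounds.

Since $\Pi x=u$, we have $\langle Qu_l,x\rangle=-\sqrt{n_kn_l}/n$ for $l\ne k$. Therefore
$$x^TX_2x\le2\theta\sum_ln_l^2/n^2\le2\delta\theta\le\eta^2\theta.$$

Let $P'=I-P$. By Weyl's inequality, $X\preceq\|N'\|I$ on the range of $P'$. Thus $\mu-X\succeq c'\theta I$ there, where $c'>0$ depends only on $\varepsilon$ in case (b), and $c'=1/2$ in case (c). Let $y$ in this range solve $(\mu-X)y=P'x$. Then
$$\|y\|\le\frac{\|P'x\|}{c'\theta},\qquad y^TX_2y=y^TXy-y^TX_1y\le2\|N'\|\|y\|^2\le5\theta\|y\|^2.$$
By the Cauchy–Schwarz inequality for the form $X_2$,
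$$\|P'x\|^2=y^T(\mu-X_1)x-y^TX_2x\le(1+\sqrt5)\eta\theta\|y\|\le\frac{4\eta}{c'}\|P'x\|.$$
Taking $\eta=c'/8$ gives $\|P'x\|\le1/2$. Hence $\langle Pu,x\rangle=1-\langle u,P'x\rangle\ge1/2$, and (A.6) follows from $\|x\|\le C$. ∎

### A.7 Proof of Theorem 3

Let $\rho=2m/n\le1/2$. Let $e$ range over pairs and triples of items, and write $x^e=\prod_{v\in e}x_v$. Multilinear expansion of the rates gives
$$\lambda(x)=\lambda(0)+\sum_ex^eb_e,$$
where $b_e$ has entries $O(\pi)$ and is supported on the $(\Delta,y)$ with $\Delta\supseteq e$. Let $\partial_e$ be the derivative along $b_e$. The function $\Psi(\lambda)=\mathbb E_\lambda F$ is a polynomial of degree at most $D$.

*Step 1: connected components.* View a multi-index $\beta=(\beta_e)$ as a multi-hypergraph with vertex set $V(\beta)$. Taylor's formula gives
$$\mathbb E[x_1F]=\sum_\beta\rho^{|V(\beta)\cup\{1\}|}\,\partial^\beta\Psi(\lambda(0))/\beta!.$$
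Let $\alpha$ be the component of item 1 in $\beta$, with $V(\alpha)=\{1\}$ if it has no edges. The rest of $\beta$ is an arbitrary multi-hypergraph avoiding $V(\alpha)$. Summing over it and applying Taylor's formula again,
$$\mathbb E[x_1F]=\sum_\alpha\frac{\rho^{|V(\alpha)|}}{\alpha!}\,\mathbb E\big[\partial^\alpha\Psi(\lambda(x))\,\big|\,x=0\text{ on }V(\alpha)\big].$$
The sum is over connected $\alpha$ containing item 1 and having at most $D$ edges. The conditioning event has probability at least $2^{-|V(\alpha)|}$. So the square of the conditional expectation is at most $2^{|V(\alpha)|}\mathbb E(\partial^\alpha\Psi(\lambda(x)))^2$.

*Step 2: the second moment.* Put $w_e=Cr$ for pairs and $w_e=C\pi$ for triples. Consider the matrix with entries $(b_e)_a/\sqrt{w_e\lambda_a(x)}$. Since $W$ is positive, each row has squared norm at most $1/4$ when $C$ is large. Each column has at most four nonzero entries. So this matrix and all its tensor powers are contractions. The last identity in (F2) then gives, for every $x$,
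$$\sum_\alpha\frac{(\partial^\alpha\Psi(\lambda(x)))^2}{\alpha!\,w^\alpha}\le\mathbb E[F^2\mid x].$$
By Step 1 and the Cauchy–Schwarz inequality,
$$(\mathbb E[x_1F])^2\le\mathbb E[F^2]\sum_\alpha(2\rho^2)^{|V(\alpha)|}\frac{w^\alpha}{\alpha!}.\tag{A.8}$$

*Step 3: counting.* Fix a vertex set of size $v\ge2$. A connected $\alpha$ on it with $i$ pairs and $j$ triples has $i+2j\ge v-1$. With $z=\max\{1,1/(rv)\}$, the sum of $w^\alpha/\alpha!$ over such $\alpha$ is at most
$$z^{1-v}\sum_{k\le D}\frac{y^k}{k!},\qquad y=Crv^2z+C\pi v^3z^2\le C'\max\{v,rv^2\}.$$
The bound on $y$ uses $rn\ge1$. The truncated series is at most $e^y$, and also at most $\sum_k(Dy)^k/k!^2\le e^{2\sqrt{Dy}}$. So the expression is at most $(rv)^{v-1}\Gamma^v$, where $\Gamma=\exp(C(1+\sqrt{rD}))$.

There are at most $n^{v-1}/(v-1)!$ vertex sets, and $v^{v-1}/(v-1)!\le e^{v-1}$. Since $2\rho^2nr=8\eta$, the sum in (A.8) is at most
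$$2\rho^2\Gamma\sum_{v\ge1}(8e\eta\Gamma)^{v-1}.$$
For small $c$, the hypotheses give $\Gamma\le e^C\eta^{-1/2}$ and $8e\eta\Gamma\le1/2$. The sum is then $O(\rho^2\eta^{-1/2})=O(\rho/\sqrt{rn})$. Since $\mathbb Ex_1^2=\rho$, the theorem follows. ∎
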